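\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}
\newtheorem{exam}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\mathcal{E}_\mu(\mathcal{A})}
\newcommand{\Wt}{\widetilde{W}_i}
\newcommand{\Zh}{\widehat{Z}_i}
\newcommand{\eps}{\varepsilon}

\title{Neighbor Symmetry Simplifies the Proof of\\ Hypotheses-Conditioned Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the hypotheses-conditioned generalization bound of Wang and Mao (2023), with its original assumptions and constants. The proof exchanges two neighboring hypotheses and follows the posterior mean of a single bit. It needs no variational formula, concentration lemma or tuning parameter, and it also yields the optimal dependence on the information. In addition, we show that the companion input-output mutual information bound in that paper is false as stated, and we prove a replacement.
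\end{abstract}

\section{Introduction}

A learning algorithm generalizes if its output reveals little about its training data. This principle was made quantitative in \cite{russo,xu} through the input-output mutual information (IOMI), and was later refined using individual instances \cite{bu} and the conditional mutual information (CMI) of membership bits \cite{steinke}. These bounds scale the information by the range of the loss or a similar constant. In stochastic convex optimization, they can stay bounded away from zero even when the algorithm is stable and generalizes well \cite{limitations}.

Wang and Mao \cite{wm} responded by scaling the information with a stability parameter. Their central construction is a matrix of neighboring hypotheses, and their main theorem about it is the hypotheses-conditioned CMI bound \cite[Thm.~4.1]{wm}. Because this CMI never exceeds $\log 2$, the bound vanishes whenever the stability parameter does, which is how it overcomes the examples of \cite{limitations}. This is the theorem we reprove.

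The original proof introduces an independent copy of the membership bit, applies the Donsker--Varadhan (DV) formula, controls a cumulant-generating function by Hoeffding's lemma, and optimizes a free parameter for each of two bounds. None of these steps is needed. Let $\eps$ be the membership bit written as a sign, $M$ its posterior mean, $D$ the loss difference of the two neighbors, and $\Delta$ the stability envelope. Our argument is the chain
\[
|\E[\eps D]|=|\E[MD]|=2|\E[M_+D]|\le 2\E[M_+\Delta]=\E[|M|\Delta]\le\E\big[\Delta\sqrt{2\cdot\text{Information}}\big].
\]
The only property of the logarithm that enters is that a power series with nonnegative terms is at least its first term. Our contributions are as follows.

\begin{itemize}
\item We prove all three bounds of \cite[Thm.~4.1]{wm} from the definitions, by one argument (Section~\ref{sec:cmi}). It covers envelopes that are not symmetric in the two hypotheses, which the statement allows but the original proof does not handle.
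\item We show that the other candidate for a main theorem, the IOMI bound \cite[Thm.~3.1]{wm}, fails for the mean of fair coin flips (Section~\ref{sec:iomi}). We derive a valid replacement from the CMI bound.
\item We obtain the best function of the information that can replace the square root. It is attained on a convex--Lipschitz--bounded problem at every sample size (Section~\ref{sec:clb}).
\item We recover the fast-rate and supersample-conditioned CMI bounds of \cite{wm} in a few lines each, the former with a better constant (Section~\ref{sec:ext}).
\end{itemize}

\section{Preliminaries}

\paragraph{Probability and Information Notation}
All spaces are Polish, all functions are measurable, and logarithms are natural. We write $x_+=\max\{x,0\}$ and set $0\cdot\infty=0$. The disintegrated mutual information is $I^v(Y;U)=\mathrm{D_{KL}}(P_{Y,U|V=v}\|P_{Y|V=v}P_{U|V=v})$, and its average over $V$ is $I(Y;U|V)$. For $|m|\le1$, put
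\begin{equation}\label{eq:phi}
\varphi(m)=\frac{1+m}{2}\log(1+m)+\frac{1-m}{2}\log(1-m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}\ \ge\ \frac{m^2}{2}.
\end{equation}
The series comes from integrating $\varphi''(m)=1/(1-m^2)$ twice.

Suppose that $\eps$ is a uniform sign independent of $V$, and let $M=\E[\eps|V,Y]$. Given $(V,Y)$, the two values of $\eps$ have probabilities $(1\pm M)/2$. Given $V$ alone, each has probability $1/2$. The likelihood ratio in the definition of $I^V(Y;\eps)$ is therefore $1+\eps M$, so
\begin{equation}\label{eq:info}
I^V(Y;\eps)=\E[\log(1+\eps M)\mid V]=\E[\varphi(M)\mid V].
\end{equation}

\paragraph{Generalization Error}
An algorithm $\mathcal{A}$ maps a sample $S=(Z_1,\dots,Z_n)\sim\mu^n$ and an independent seed $R$ to a hypothesis $W=\mathcal{A}(S,R)$. Let $\ell:\mathcal{W}\times\mathcal{Z}\to[0,\infty)$ be a loss, and let $L_\mu=\E[\ell(W,Z')]$ for a fresh instance $Z'\sim\mu$. The expected generalization error is
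\[
\gen=\frac1n\sum_{i=1}^n\big(L_\mu-\E[\ell(W,Z_i)]\big),
\]
where, as usual, the expected losses are taken to be finite.

\paragraph{Neighboring Hypotheses and Stability}
We recall the construction of \cite{wm}. Draw $Z_1',\dots,Z_n'\sim\mu$ and fair bits $U_1,\dots,U_n$, independently of each other and of $(S,R)$. Let $S^i$ be $S$ with $Z_i$ replaced by $Z_i'$, and define
\[
W^i=\mathcal{A}(S^i,R),\qquad \Wt=(W,W^i),\qquad
\Zh=\begin{cases}Z_i&\text{if }U_i=0,\\ Z_i'&\text{if }U_i=1.\end{cases}
\]
In \cite{wm}, the variables $Z_i,Z_i',W,W^i$ are also written $\widetilde Z_i^+,\widetilde Z_i^-,\widetilde W_i^+,\widetilde W_i^-$.

The \emph{swap} at index $i$ exchanges $Z_i$ with $Z_i'$ and flips $U_i$. It preserves the underlying probability law, exchanges $W$ with $W^i$, and leaves $\Zh$ unchanged.

\begin{defn}[Uniform and sample-conditioned hypothesis (SCH) stability \cite{be,wm}]
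Let $\mathcal{Z}^i_{w,w'}$ be the support of the law of $Z_i$ given $\Wt=(w,w')$. In each item below, the condition is required for every $i$. The algorithm is
\begin{itemize}
\item $\beta$-uniformly stable if changing the $i$th entry of $s$ changes $\ell(\mathcal{A}(s,r),z)$ by at most $\beta$, for all $s,r,z$;
\item $\gamma_1$-SCH-A stable if $|\ell(w,z)-\E[\ell(W^i,z)|W=w]|\le\gamma_1$ for every possible output $w$ and every $z$;
\item $\gamma_3$-SCH-C stable if $\E\big[\sup_{z\in\mathcal{Z}^i_{W,W^i}}|\ell(W,z)-\ell(W^i,z)|\big]\le\gamma_3$;
\item $\gamma_4$-SCH-D stable if $\E[(\ell(W,Z_i)-\ell(W^i,Z_i))^2]\le\gamma_4^2$.
\end{itemize}
\end{defn}

\section{The IOMI Bound Fails for a Stable Algorithm}\label{sec:iomi}

We first explain why we do not reprove \cite[Thm.~3.1]{wm}. It asserts that every $\gamma_1$-SCH-A stable algorithm satisfies
\begin{equation}\label{eq:false}
|\gen|\le\frac{\gamma_1}{n}\sum_{i=1}^n\sqrt{2I(W;Z_i)}\le\frac{\gamma_1}{n}\sum_{i=1}^n\sqrt{2I(W;Z_i|W^i)}.
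\end{equation}

\begin{exam}\label{ex:mean}
Let $\mu$ be uniform on $\mathcal{Z}=\{-1,1\}$, let $\mathcal{W}=[-1,1]$, and let $\ell(w,z)=1-wz$. The algorithm returns the sample mean $W=\frac1n\sum_jZ_j$.
\end{exam}

\begin{prop}\label{prop:false}
In Example~\ref{ex:mean}, $\gen=1/n$. The algorithm is $(1/n)$-SCH-A stable and $(2/n)$-uniformly stable, and
\[
I(W;Z_i)\le\frac{\log2}{n},\qquad I(W;Z_i|W^i)\le\Big(1+\frac1n\Big)\frac{\log2}{2},\qquad I(\Zh;U_i|\Wt)=\frac{\log2}{2}.
\]
\end{prop}

The computation is in Appendix~\ref{app:iomi}. The middle expression in Eq.~\eqref{eq:false} is thus $\mathcal{O}(n^{-3/2})$, whereas the error is $1/n$. Since $\frac43\log2<1$, even the last expression is smaller than the error for all $n\ge3$. The example also refutes the version of the first bound with $\beta$ in place of $\gamma_1$ \cite[Cor.~3.1]{wm} for $n\ge6$, and the comparison $I(\Zh;U_i|\Wt)\le I(W;Z_i)$ of \cite[Thm.~4.2]{wm} for $n\ge3$.

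\begin{rem}
The derivation of Eq.~\eqref{eq:false} sets $g(w,z)=\E[\ell(W^i,z)|W=w]-\ell(w,z)$ and identifies $\E[g(W,Z_i)]$ with $\E[\ell(W^i,Z_i)-\ell(W,Z_i)]$. This would be valid if $W^i$ and $Z_i$ remained independent after conditioning on $W$. In Example~\ref{ex:mean}, $g(w,z)=wz/n$, and the two expectations are $1/n^2$ and $1/n$.
\end{rem}

\section{A Direct Proof of the CMI Bound}\label{sec:cmi}

The CMI bound does not involve that step, and it holds as stated.

\begin{thm}[{Wang and Mao \cite[Thm.~4.1]{wm}}]\label{thm:main}
For each $i$, let $\Delta_i:\mathcal{W}^2\to[0,\infty]$ satisfy $|\ell(w,z)-\ell(w',z)|\le\Delta_i(w,w')$ for all $(w,w')$ and all $z\in\mathcal{Z}^i_{w,w'}$. Then
\[
|\gen|\le\frac{\sqrt2}{n}\sum_{i=1}^n\min\left\{\E\Big[\Delta_i(\Wt)\sqrt{I^{\Wt}(\Zh;U_i)}\Big],\ \sqrt{\E[\Delta_i(\Wt)^2]\,I(\Zh;U_i|\Wt)}\right\}.
\]
If $\mathcal{A}$ is $\gamma_3$-SCH-C stable, then there are such envelopes with $\E[\Delta_i(\Wt)]\le\gamma_3$, and
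\[
|\gen|\le\frac{\sqrt2\,\gamma_3}{n}\sum_{i=1}^n\sqrt{\sup_{\tilde w}I^{\tilde w}(\Zh;U_i)}.
\]
\end{thm}

The original statement uses one envelope for all $i$, which is a special case. The loss may be unbounded, and the algorithm may be randomized and may depend on the order of the sample. We abbreviate $J_i=I^{\Wt}(\Zh;U_i)$.

\begin{proof}
Fix $i$, write $\Delta=\Delta_i(\Wt)$, and set
\[
\eps=(-1)^{U_i},\qquad D=\ell(W^i,\Zh)-\ell(W,\Zh),\qquad M=\E[\eps\mid W,W^i,\Zh].
\]
The swap negates $\eps$ and $D$. It only reorders the conditioning variables, so it negates $M$ too.

Given $U_i=0$, we have $\eps D=\ell(W^i,Z_i)-\ell(W,Z_i)$. This has mean $L_\mu-\E[\ell(W,Z_i)]$, because $W^i$ is distributed as $W$ and is independent of $Z_i$. By the swap, the mean given $U_i=1$ is the same. Hence $\E[\eps D]$ is the $i$th summand of $\gen$. Since $D$ is a function of $(W,W^i,\Zh)$,
\begin{equation}\label{eq:swap}
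\E[\eps D]=\E[MD]=\E[M_+D]+\E[(-M)_+(-D)]=2\E[M_+D],
\end{equation}
where the last equality is the swap again.

The assumption gives $|D|\le\Delta$ almost surely on $\{\eps=1\}$. Thus the event $\{|D|>\Delta\}$, which is determined by $(W,W^i,\Zh)$, forces $\eps=-1$, and so $M_+=0$ on it. Moreover, $2M_+=|M|+M$ and $\E[M|\Wt]=\E[\eps|\Wt]=0$. Therefore
\begin{equation}\label{eq:tv}
|\E[\eps D]|\le\E[2M_+\Delta]=\E[\Delta\tau_i],\qquad\text{where }\tau_i=\E\big[|M|\bigm|\Wt\big].
\end{equation}
By Eqs.~\eqref{eq:phi} and \eqref{eq:info},
\begin{equation}\label{eq:last}
\tau_i^2\le\E[M^2|\Wt]\le2\E[\varphi(M)|\Wt]=2J_i.
\end{equation}
So the $i$th summand of $\gen$ is at most $\sqrt2\,\E[\Delta\sqrt{J_i}]$ in absolute value. This proves the first claim, since by Cauchy--Schwarz the minimum always equals its first entry. For the second claim, take $\Delta_i$ to be the supremum in the definition of SCH-C stability, and bound $J_i$ by its supremum.
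\end{proof}

\begin{rem}[Why the positive part appears]\label{rem:onesided}
The assumption controls the loss difference at $Z_i$, but not at $Z_i'$. The proof in \cite{wm} applies Hoeffding's lemma with $|D|\le\Delta$ at both points. This is justified for symmetric envelopes, but not in general.

For instance, take $n=1$, $Z_1$ uniform on $\{0,1\}$, $W=Z_1$ and $\ell(w,z)=\mathbf{1}\{w<z\}$. The envelope $\Delta_1(w,w')=\mathbf{1}\{w'<w\}$ is admissible, yet $|D|=1$ and $\Delta=0$ when $(Z_1,Z_1',U_1)=(0,1,1)$. Here Theorem~\ref{thm:main} gives $\frac14\sqrt{2\log2}$. Replacing $\Delta$ by the maximum of $|D|$ given $\widetilde W_1$ loses a factor $2$, and replacing it by the conditional root mean square of $D$ loses a factor $\sqrt2$. Eq.~\eqref{eq:swap} avoids both losses, because it uses $D$ only where the assumption applies.
\end{rem}

The square root enters only in Eq.~\eqref{eq:last}. By its series, $\varphi$ is even and convex, and it maps $[0,1]$ increasingly onto $[0,\log2]$. Jensen's inequality then gives $\varphi(\tau_i)\le J_i$, and Eq.~\eqref{eq:tv} yields the following refinement.

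\begin{cor}\label{cor:sharp}
For envelopes as in Theorem~\ref{thm:main}, $\ |\gen|\le\frac1n\sum_{i=1}^n\E\big[\Delta_i(\Wt)\,\varphi^{-1}(J_i)\big]$.
\end{cor}

Since $\varphi^{-1}(x)\le\min\{1,\sqrt{2x}\}$, this is never worse than Theorem~\ref{thm:main} or the plain stability bound $\frac1n\sum_i\E[\Delta_i(\Wt)]$. We also obtain a replacement for Eq.~\eqref{eq:false}, proved in Appendix~\ref{app:cmi}.

\begin{cor}\label{cor:repair}
Every algorithm satisfies $I(\Zh;U_i|\Wt)\le I(W;Z_i|W^i)$. Consequently, if $\mathcal{A}$ is $\beta$-uniformly stable, then
\[
|\gen|\le\frac{\beta}{n}\sum_{i=1}^n\sqrt{2I(W;Z_i|W^i)}.
\]
\end{cor}

By Proposition~\ref{prop:false}, one can neither drop the conditioning on $W^i$ nor replace $\beta$ by $\gamma_1$.

\section{Tightness on Convex--Lipschitz--Bounded Problems}\label{sec:clb}

The loss in Example~\ref{ex:mean} is linear and $1$-Lipschitz on a bounded domain. Varying the algorithm for this problem shows that Corollary~\ref{cor:sharp} is attained.

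\begin{exam}\label{ex:tight}
Keep $\mu$, $\mathcal{W}$ and $\ell$ from Example~\ref{ex:mean}. Let $R$ be a random sign with mean $\rho\in[0,1]$, and let $f:[-1,1]\to[-1,1]$ be nondecreasing. The algorithm returns $W=f\big(\frac Rn\sum_jZ_j\big)$. We use the envelope $\Delta_i(w,w')=|w-w'|$.
\end{exam}

\begin{prop}\label{prop:tight}
In Example~\ref{ex:tight}, $J_i=\varphi(\rho)$ whenever $W\ne W^i$, and $\gen=\frac\rho n\sum_i\E|W-W^i|$. Hence Corollary~\ref{cor:sharp} holds with equality.
\end{prop}

The proof is in Appendix~\ref{app:cmi}. Taking $f(x)=x$ and varying $\rho$ shows that $\varphi^{-1}$ cannot be lowered at any point of $[0,\log2]$, for any $n$. Letting $\rho\to0$ shows that the constant $\sqrt2$ in the first bound of Theorem~\ref{thm:main} is optimal.

For odd $n$, $f=\operatorname{sign}$ and $\rho=1$, we obtain the empirical risk minimizer of \cite[Example~2]{wm}, up to normalization. The tightness of the CMI bound in that example was deduced from the comparison refuted in Section~\ref{sec:iomi}. Proposition~\ref{prop:tight} confirms the conclusion: the first bound of Theorem~\ref{thm:main} equals $\sqrt{2\log2}\approx1.18$ times the true error.

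\section{Extensions}\label{sec:ext}

Two further theorems of \cite{wm} follow from the identity $\E[\eps D]=\E[MD]$. The proofs are in Appendix~\ref{app:ext}.

\paragraph{Fast-Rate CMI Bounds}
Write $D_i=\ell(W^i,\Zh)-\ell(W,\Zh)$.

\begin{thm}\label{thm:fast}
Let $C_i\in(0,\infty)$ be any function of $\Wt$. Then
\[
|\gen|\le\frac1n\sum_{i=1}^n\E\Big[C_iJ_i+\frac{D_i^2}{2C_i}\Big].
\]
In particular, if $\mathcal{A}$ is $\gamma_4$-SCH-D stable, then $|\gen|\le\frac cn\sum_iI(\Zh;U_i|\Wt)+\frac{\gamma_4^2}{2c}$ for every $c>0$.
\end{thm}

The choices $C_i=\Delta_i(\Wt)$ and $c=\beta$ give the two bounds of \cite[Thm.~4.3]{wm}, with $1/2$ in place of $0.72$.

\paragraph{Supersample-Conditioned CMI Bounds}
Let $V_i=(W,W^i)$ if $U_i=0$, and $V_i=(W^i,W)$ otherwise.

\begin{thm}[{Wang and Mao \cite[Thm.~4.5]{wm}}]\label{thm:sample}
Suppose that $|\ell(W,Z_i)-\ell(W^i,Z_i)|\le\Gamma(Z_i)$ almost surely for each $i$. Then
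\[
|\gen|\le\frac{\sqrt2}{n}\sum_{i=1}^n\min\left\{\E\Big[\Gamma(Z_i)\sqrt{I^{Z_i}(V_i;U_i)}\Big],\ \sqrt{\E[\Gamma(Z_i)^2]\,I(V_i;U_i|Z_i)}\right\}.
\]
\end{thm}

\section{Related Works and Additional Discussions}

\paragraph{Origins of the Ingredients}
The replace-one formula for the generalization error is due to Bousquet and Elisseeff \cite{be}, and membership bits are due to Steinke and Zakynthinou \cite{steinke}. The symmetry of neighboring hypotheses, and its use to write the error through $\E[\eps D]$, are due to Wang and Mao \cite{wm}. Eqs.~\eqref{eq:phi} and \eqref{eq:info} amount to a classical expansion of the Jensen--Shannon divergence; see Tops{\o}e \cite{topsoe}. The inequality $\varphi(\tau_i)\le J_i$ is Fano's inequality for one bit. Its link with CMI is discussed in \cite{sharpened}, which also contains the chain-rule argument that we adapt for Corollary~\ref{cor:repair}. The mean of coin flips is a standard test case, used for example in \cite{lu}. What we add to the proof is the second use of the symmetry in Eq.~\eqref{eq:swap}, and the reduction of the whole theorem to Eq.~\eqref{eq:tv}.

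\paragraph{Comparison with Other Proof Routes}
We know of no earlier proof of Theorem~\ref{thm:main} other than the original, and of no earlier report that Eq.~\eqref{eq:false} fails. Three methods developed for the standard CMI setting are close to ours.

Rodr\'iguez-G\'alvez et al.\ \cite{wasserstein} derive CMI bounds through total variation, using Kantorovich--Rubinstein duality and then Pinsker's inequality. We share the intermediate quantity: $\tau_i$ is the total variation distance between the laws of $Z_i$ and $Z_i'$ given $\Wt$. Our proof invokes neither of those two results, and needs only the one-variable case of Pinsker's inequality proved in Eq.~\eqref{eq:phi}.

Wang and Mao's later work \cite{finfo} removes the cumulant-generating function. It retains a variational formula and a parameter optimization, and its mutual information bound has an extra term under the square root.

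The closest method is that of Yueksel \cite{yueksel}, who uses the known inequality $(\E[\eps D])^2\le2\E[D^2]\,I(D;\eps)$ for a fair sign $\eps$. This inequality follows from Eqs.~\eqref{eq:phi} and \eqref{eq:info} by Cauchy--Schwarz, and Theorem~\ref{thm:fast} is a weighted form of it. Transferred to neighboring hypotheses, it gives a comparably short proof of the second entry of the minimum in Theorem~\ref{thm:main}, and of the other two bounds for symmetric envelopes. By Remark~\ref{rem:onesided}, it falls short of the theorem as stated.

\section{Concluding Remarks}

The hypotheses-conditioned CMI bound follows from the swap symmetry and the inequality $\varphi(m)\ge m^2/2$. Keeping $\varphi$ itself gives the optimal form of the bound. Example~\ref{ex:mean} shows that the information must involve both neighbors: a stability parameter times $\sqrt{I(W;Z_i)}$ can underestimate the error by a factor of order $\sqrt n$. Our argument treats one index at a time, and we make no claim about the second-moment or VC-dimension results of \cite{wm}.

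\appendix

\section{Omitted Proof in Section~\ref{sec:iomi}}\label{app:iomi}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
The population risk is $1$ and the empirical risk is $1-W^2$, so $\gen=\E[W^2]=1/n$. The identity $W^i=W+(Z_i'-Z_i)/n$ gives $(2/n)$-uniform stability. By exchangeability, $\E[Z_i|W]=W$, and hence $\E[W^i|W]=(1-1/n)W$. It follows that
\[
\E[\ell(W^i,z)|W=w]-\ell(w,z)=wz/n,
\]
which gives $(1/n)$-SCH-A stability.

The series in Eq.~\eqref{eq:phi} shows that $\varphi(m)\le m^2\varphi(1)=m^2\log2$. Applying Eq.~\eqref{eq:info} to the uniform sign $Z_i$, with $V$ constant, gives
\[
I(W;Z_i)=\E[\varphi(W)]\le\E[W^2]\log2=\frac{\log2}{n}.
\]

The event $B=\{W=W^i\}=\{Z_i=Z_i'\}$ has probability $1/2$ and is independent of $S$. On $B$, we therefore have $\E[Z_i|\Wt]=W$. Off $B$, the pair $\Wt$ determines $Z_i=-Z_i'=\operatorname{sign}(W-W^i)$. Since $W^i$ is independent of $Z_i$, the chain rule and Eq.~\eqref{eq:info} give
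\[
I(W;Z_i|W^i)=I(\Wt;Z_i)=\tfrac12\log2+\tfrac12\E[\varphi(W)]\le\Big(1+\frac1n\Big)\frac{\log2}{2}.
\]
Finally, condition on $\Wt$. On $B$, the instance $\Zh$ is independent of $U_i$. Off $B$, it determines $U_i$. Thus $I(\Zh;U_i|\Wt)=\frac12\log2$.
\end{proof}

\section{Omitted Proofs in Sections~\ref{sec:cmi} and~\ref{sec:clb}}\label{app:cmi}

\begin{proof}[Proof of Corollary~\ref{cor:repair}]
By the chain rule,
\[
I(\Zh;U_i|\Wt)\le I(\Zh;U_i,\Wt)=I(\Zh;\Wt|U_i)=I(Z_i;\Wt)=I(W;Z_i|W^i).
\]
The three equalities use, in order, the independence of $\Zh$ and $U_i$, the swap, and the independence of $Z_i$ and $W^i$. Now apply Theorem~\ref{thm:main} with $\Delta_i=\beta$. Its proof uses the envelope only through the almost sure bound $|\ell(W,Z_i)-\ell(W^i,Z_i)|\le\Delta_i(\Wt)$, which uniform stability provides.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Fix $i$, and let $\eps,D,M$ be as in the proof of Theorem~\ref{thm:main}. The signs $RZ_1,\dots,RZ_n,RZ_i'$ are jointly independent of $(R,\eps)$, and they determine $\Wt$. Hence $\Wt$ is independent of $(R,\eps)$.

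Condition on a value of $\Wt$ with $W\ne W^i$, and put $s=\operatorname{sign}(W-W^i)$. Monotonicity of $f$ forces $RZ_i=s$ and $RZ_i'=-s$, so $\Zh=\eps Rs$. Observing $\Zh$ therefore amounts to observing $\eps R$, which is independent of $R$. Writing $\eps=R\cdot(\eps R)$ gives $M=\rho\,\eps R$. Thus $|M|=\rho$, and $J_i=\varphi(\rho)$ by Eq.~\eqref{eq:info}.

Moreover, $\eps D=\eps(W-W^i)\Zh=R\,|W-W^i|$, and this identity also holds when $W=W^i$. So $\E[\eps D]=\rho\,\E|W-W^i|$, and it remains to average over $i$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:ext}}\label{app:ext}

We again fix $i$ and use $\eps,D,M$ from the proof of Theorem~\ref{thm:main}. The $i$th summand of $\gen$ is $\E[MD]$.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Pointwise,
\[
|MD|\le\frac{C_iM^2}{2}+\frac{D^2}{2C_i}\le C_i\,\varphi(M)+\frac{D^2}{2C_i}.
\]
Take expectations and use $\E[\varphi(M)|\Wt]=J_i$. For the last claim, take $C_i=c$ and note that the swap gives $\E[D^2]=\E[D^2|U_i=0]\le\gamma_4^2$.
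\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The triples $(Z_i,V_i,U_i)$ and $(\Zh,\Wt,U_i)$ have the same law. Indeed, they coincide when $U_i=0$, and they differ by the exchange of $Z_i$ and $Z_i'$ when $U_i=1$. In particular, $|D|\le\Gamma(\Zh)$ almost surely. Since $\eps$ is independent of $\Zh$, we may apply Eqs.~\eqref{eq:phi} and \eqref{eq:info} conditionally on $\Zh$, which gives
\[
|\E[MD]|\le\E\Big[\Gamma(\Zh)\sqrt{\E[M^2|\Zh]}\Big]\le\E\Big[\Gamma(\Zh)\sqrt{2I^{\Zh}(\Wt;U_i)}\Big]=\E\Big[\Gamma(Z_i)\sqrt{2I^{Z_i}(V_i;U_i)}\Big].
\]
By Cauchy--Schwarz, the minimum in the statement equals its first entry.
\end{proof}

\end{document}
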